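\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTu}{\mathrm{OPT}_{\mathrm{unc}}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\RNG}{\mathrm{RNG}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\R}{\mathbb R}

\title{\bf The Worst-Case Price of Geometric Scaffolds in SSE Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scaffold restricts Euclidean \(K\)-means to clusters that are connected in a
graph built from the \(n\) observations. We determine by what factor this can
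raise the minimum sum of squared errors (SSE). For \(K\ge2\), dimension at
least two, and \(n\) at least a fixed polynomial in \(K\), the worst-case
factor is \(\Theta(K^{4/3}n^{2/3})\) for the minimum spanning tree (MST) and
the relative-neighbourhood graph, and \(\Theta(Kn^{1/2})\) for the Gabriel
graph. The upper bounds hold for all data sets, and the matching examples are
planar. For fixed \(K\ge2\), adding as many as \(n/5\) nearest neighbours per
observation to the MST leaves the factor at \(\Theta(n^{2/3})\). When \(K\) and
the dimension are unrestricted, the factor for the MST is \(\Theta(n)\). For
the Delaunay graph it is bounded by a function of the dimension alone.
However, six planar points show that the two-cluster Delaunay exactness theorem
of Raykov and Little fails for three clusters. All of these results concern the
worst case over data sets and assume no sampling model.
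\end{abstract}

\noindent{\it Keywords:} Approximation ratio; Connected partitions;
Dendrite method; Proximity graphs

\section{Introduction}
\label{sec:intro}

Minimizing the within-cluster sum of squared errors (SSE) is NP-hard
\citep{aloise2009}. An old response is to keep the criterion and search a
smaller family of partitions. The dendrite method of \citet{calinski1974}
minimizes SSE over the partitions obtained by cutting edges of the Euclidean
minimum spanning tree (MST). On a line nothing is lost, because optimal clusters
are intervals. In higher dimensions the restricted minimum may exceed the true
one, and no improvement to the search can recover the difference.

\citet{raykov2026} place this method in a general framework. They call the
graph a scaffold, and give a subset dynamic program that minimizes SSE exactly
over its connected partitions. Their scaffolds are the MST, the
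relative-neighbourhood graph (RNG), the Gabriel graph, the Delaunay graph, and
the MST augmented by \(q\) nearest neighbours. They prove that an unrestricted
optimum survives on the MST under a separation condition, on the planar Delaunay
graph when \(K=2\) and the data are in general position, and with high
probability at \(q=O(\log n)\) for samples from a density bounded above and
below on a ball. Their discussion leaves Delaunay with \(K>2\) unsettled. In
their 120 synthetic three-cluster data sets, Gabriel and Delaunay both retain an
optimum every time. None of these results bounds the loss when a scaffold
excludes every optimum.

Other work on connected clusters addresses different questions. Dynamic
programming on the single-linkage tree or the MST is exact for
perturbation-resilient inputs \citep{awasthi2012,angelidakis2017}, and
\citet{gagolewski2023} measure empirically how well MST partitions can match
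reference labels. In connected \(k\)-median and its relatives, the graph is
an arbitrary input and the benchmark is the best connected solution
\citep{eube2025a,eube2025b}. \citet{vandijk2026} do compare connected and
unrestricted solutions, but for the diameter objective in \(r\)-gather.

The closest quantitative results concern path lengths. A graph has stretch
\(t\) if any two observations are joined by a path at most \(t\) times as long
as their distance. Such a scaffold raises the minimum SSE by a factor of at most
\(2t^2\) (Section~\ref{sec:upper}). The worst-case stretch is \(\Theta(n)\) for
the MST and RNG, \(\Theta(\sqrt n)\) for the Gabriel graph \citep{bose2006},
and less than two for planar Delaunay triangulations \citep{xia2013}. This gives
factors \(O(n^2)\), \(O(n)\) and \(8\), respectively. Large stretch does not by
itself give a lower bound, since the restricted optimum may choose different
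clusters, and since the observations on a long detour also add to the
unrestricted loss.

Accounting for the cost of a detour gives the correct orders. We show that the
factor is at most a constant times \((K^2n)^{2/3}\) for the MST and RNG, and
\((K^2n)^{1/2}\) for the Gabriel graph. Planar examples attain both orders, in
\(K\) as well as \(n\), once \(n\) exceeds a polynomial in \(K\). To our
knowledge, the worst-case order was not previously known even for the dendrite
method with two clusters. We also show that a linear number of nearest
neighbours does not improve the exponent of \(n\), and that Delaunay exactness
ends at \(K=2\) although the Delaunay factor remains bounded in each dimension.
Table~\ref{tab:summary} collects the results and their ranges.

\begin{table}[ht]
\centering
\caption{Worst-case ratio of scaffold-constrained to unrestricted minimum SSE,
for \(K\ge2\) and large \(n\). The symbol \(C\) denotes an absolute constant.}
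\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Scaffold & Ratio & Range\\
\midrule
MST, RNG & \(\Theta(K^{4/3}n^{2/3})\) & \(d\ge2\), \(n\ge CK^{91}\)\\
Gabriel & \(\Theta(Kn^{1/2})\) & \(d\ge2\), \(n\ge CK^{91}\)\\
MST with \(q\) neighbours & \(\Theta(n^{2/3})\) & \(d\ge2\), \(K\) fixed, \(q\le n/5\)\\
MST & \(\Theta(n)\) & \(d\ge C\log n\), \(\sqrt n\le K\le n/2\)\\
Delaunay & between \(1.02\) and \(8\) & \(d=2\), \(K\ge3\), general position\\
Delaunay & \(O(\min\{K^2,d^5\})\) & all \(d\) and \(K\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Geometric scaffolds and their price}
\label{sec:setting}

Let \(X\subset\R^d\) be a finite set of distinct observations, with \(|X|>K\).
A nonempty block \(A\subseteq X\) with mean \(\mu(A)\) has loss
\begin{equation}
\SSE(A)=\sum_{x\in A}\|x-\mu(A)\|^2
=\frac1{|A|}\sum_{\{x,y\}\subseteq A}\|x-y\|^2,
\label{eq:sse}
\end{equation}
and the loss of a partition is the sum over its blocks. Write \(\OPTu(K)>0\)
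for the least loss of a partition into \(K\) blocks. For a connected graph
\(H\) on \(X\), write \(\OPT(H,K)\) for the least loss when every block must
induce a connected subgraph. Adding edges cannot increase this value. We use
two standard facts throughout: splitting a block cannot increase the loss, and
replacing a block mean by another point cannot decrease it.

An observation \(z\) \emph{Gabriel-blocks} the pair \(xy\) if
\((x-z)\cdot(y-z)<0\). It \emph{RNG-blocks} the pair if
\(\max\{\|x-z\|,\|y-z\|\}<\|x-y\|\). The graphs \(\Gab\) and \(\RNG\) consist
of the pairs that are not blocked in the corresponding sense. Gabriel-blocking
implies RNG-blocking, and \(\MST\subseteq\RNG\subseteq\Gab\). The Delaunay
graph \(\Del\) joins observations whose Voronoi cells share a facet. Finally,
\(H_q\) is the union of an MST and the graph \(Q_q\), which joins two
observations when either is among the \(q\) nearest neighbours of the other,
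ties included.

\begin{definition}[Price of a scaffold]
For a scaffold rule \(G\), its \emph{price} is
\[
\rho_G(n,K,d)=\sup\left\{\frac{\OPT(G(X),K)}{\OPTu(K)}:
X\subset\R^d,\ K<|X|\le n\right\}.
\]
\end{definition}

Price one means that the scaffold always retains an unrestricted optimum. Our
bounds hold for every choice of MST when there are ties. The MST, RNG, Gabriel
and neighbour graphs depend only on pairwise distances, so their planar lower
bounds hold for all \(d\ge2\). In every planar example below, the absence of an
edge is certified by strict inequalities, and the example can therefore be
perturbed into general position. The cluster count can be raised by the
following device.

\begin{lemma}[Adding a distant observation]
\label{lem:padding}
Let \(G\) be \(\MST\), \(\RNG\), \(\Gab\), \(\Del\), or \(H_q\) with \(q<|X|\).
If \(\OPT(G(X),K)\ge\alpha\,\OPTu(K)\), for every choice of MST where one is
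involved, then the same inequality holds for \(X\cup\{z\}\) and \(K+1\)
whenever \(z\) is sufficiently far from \(X\).
\end{lemma}

The proof is in Appendix~\ref{app:padding}.

\section{Guarantees for arbitrary data}
\label{sec:upper}

From each block of an unrestricted optimum, select an observation nearest to
the block mean. Call these \(K\) observations \emph{centres}, and let \(r(x)\)
be the distance from \(x\) to the nearest centre. Since
\(\sum_{x\in A}\|x-c\|^2=\SSE(A)+|A|\,\|c-\mu(A)\|^2\),
\begin{equation}
S:=\sum_{x\in X}r(x)^2\le2\,\OPTu(K).
\label{eq:S}
\end{equation}
A \emph{rooted forest} is a spanning forest with exactly one centre, its root,
in each tree. Let \(D(x)\) be the Euclidean distance from \(x\) to its root,
and let \(\lambda(x)\) be the length of the edge from a non-root \(x\) to its
parent. The trees of a rooted forest in \(H\) form a connected
\(K\)-partition, so
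\begin{equation}
\OPT(H,K)\le\sum_{x\in X}D(x)^2.
\label{eq:forest}
\end{equation}
If \(H\) has stretch \(t\), a shortest-path forest has \(D(x)\le t\,r(x)\),
which gives the factor \(2t^2\) mentioned above. The MST and the Gabriel graph
control the individual edges of a path better than its total length.

\begin{lemma}[Forests with short edges]
\label{lem:forests}
Every MST contains a rooted forest in which, for each \(x\), every edge on the
path from \(x\) to its root has length at most \(r(x)\). The Gabriel graph
contains a rooted forest in which the squared edge lengths on this path sum to
at most \(r(x)^2\). In both forests \(\lambda(x)\le r(x)\).
\end{lemma}

These are the classical bottleneck property of the MST and the squared-length
property of the Gabriel graph \citep{li2001}. A path with short edges must
visit many observations to travel far, and \(K\) centres cannot be close to all
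of them. The next lemma charges such a path to the unrestricted loss.

\begin{lemma}[Cost of a detour]
\label{lem:detour}
Take a rooted forest with \(\lambda\le r\), and a set \(Y\) of non-root
observations, each having a nearest centre among \(k\) specified centres.
Suppose that the orthogonal projections of their parent edges onto some line
cover a set of measure at least \(D\ge0\). Then, for every \(\gamma>0\),
\begin{equation}
D^{1+\gamma}\le(1+\gamma)(4k)^\gamma\sum_{y\in Y}\lambda(y)\,r(y)^\gamma.
\label{eq:detour}
\end{equation}
\end{lemma}

\begin{theorem}[Upper bounds in every dimension]
\label{thm:upper}
For all \(d\ge1\) and \(1\le K<n\),
\[
\rho_{\MST}(n,K,d)\le\min\{27(K^2n)^{2/3},\,50n\},
\qquad
\rho_{\Gab}(n,K,d)\le16(K^2n)^{1/2}.
\]
The first bound also holds for every scaffold containing an MST, including
\(\RNG\) and \(H_q\).
\end{theorem}

The two bounds involving \(K\) come from Lemma~\ref{lem:detour} with
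\(\gamma=2\) and \(\gamma=1\). The bound \(50n\) needs a different partition,
which discards the roots and cuts the tree according to the loss accumulated
along its paths. Appendix~\ref{app:upper} proves the two lemmas and the theorem.

\section{Matching lower bounds}
\label{sec:lower}

In the constructions, a \emph{clump of size \(w\)} at a site is a set of \(w\)
distinct observations that contains the site and lies in a very small ball
around it. The radius of this ball is always chosen last.

\subsection{Nearest-neighbour augmentation}

The exponent \(2/3\) already appears on a circle. Take a regular
\((2N+1)\)-gon and delete one vertex. Place clumps of linear size at the two
vertices beside the gap and at the two vertices opposite it. Two centres give
loss \(O(n/N^2+N)\). On the other hand, the clumps fill the neighbour lists, so
the two halves of the circle are joined by only one scaffold edge. One cluster
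must then contain a whole half, at a loss of order \(n\). The choice
\(N\approx n^{1/3}\) gives the following result
(Appendix~\ref{app:circle}).

\begin{theorem}[A linear number of neighbours]
\label{thm:qnn}
There are absolute constants \(c,n_0>0\) such that
\[
\rho_{H_q}(n,K,2)\ge c\,n^{2/3}
\qquad\text{whenever}\quad n\ge n_0,\quad 2\le K\le n/10,\quad 0\le q\le n/5.
\]
\end{theorem}

For fixed \(K\), a graph containing a constant fraction of all pairs thus has
a price of the same order as the MST alone. In particular, the logarithmic rank
of \citet[Corollary~1]{raykov2026} has no deterministic counterpart, even if
exactness is relaxed to a factor \(o(n^{2/3})\).

\subsection{Relative-neighbourhood and Gabriel graphs}

The circle does not defeat the RNG, which contains the edge across the gap.
To remove that edge we need a blocking observation, which creates shorter
crossing pairs that must be blocked in turn. We use two slowly converging
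chains, in which every crossing pair is blocked by the predecessor of one of
its endpoints. The idea of blocking each crossing pair by the next comes from
the stretch examples of \citet{bose2006}. In the version below, one chain is
straight and the two chains communicate through a single observation.

\begin{lemma}[Two chains with one junction]
\label{lem:chains}
Let \(J\ge N\ge2\) be integers, let \(u_j=(j,0)\) for \(0\le j\le J\), and
define \(v_1,\ldots,v_N\) by one of
\[
\text{\rm(G)}\quad v_k=\bigl(k-2,\ 3\sqrt k\bigr),
\qquad
\text{\rm(R)}\quad v_k=\Bigl(k-\tfrac12-\tfrac1{3N},\ \sqrt{1+k/N}\Bigr).
\]
Put \(a^\pm=\pm\eta(-1,2N)\), with \(\eta>0\) so small that all these points
are distinct. Every pair with one endpoint in \(\{a^-,u_1,\ldots,u_J\}\) and
the other in \(\{a^+,v_1,\ldots,v_N\}\) is blocked by a point of the
configuration, in the Gabriel sense for {\rm(G)} and the RNG sense for
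{\rm(R)}. Moreover, \(\|v_k-u_k\|\le4\sqrt N\) for {\rm(G)} and
\(\|v_k-u_k\|\le2\) for {\rm(R)}.
\end{lemma}

After scaling to unit length, the gap between \(u_N\) and \(v_N\) has order
\(N^{-1/2}\) for (G) and \(N^{-1}\) for (R). With clumps at
\(u_N,v_N,a^-,a^+\), the unrestricted two-cluster loss is \(O(n/N+N)\) or
\(O(n/N^2+N)\), while the connected loss has order \(n\). This gives the two
exponents of \(n\).

To obtain the dependence on \(K\), we place about \(K/2\) centres along the
chains, reducing the term \(N\) to \(O(N/K^2)\). The difficulty is that the
restricted optimum could move just one of these centres to \(v_N\) and escape
the obstruction. We prevent this by giving each additional centre its own
clump and its own pair of chains, with a distant junction. These auxiliary
chains use a number of observations that depends only on \(K\).

\begin{theorem}[Sharp dependence on \(n\) and \(K\)]
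\label{thm:main}
There are absolute constants \(c,C>0\) such that, for \(K\ge2\) and
\(n\ge CK^{91}\),
\[
\rho_{\RNG}(n,K,2)\ge c\,(K^2n)^{2/3},
\qquad
\rho_{\Gab}(n,K,2)\ge c\,(K^2n)^{1/2}.
\]
Consequently, in this range and for every \(d\ge2\), the prices of \(\MST\)
and \(\RNG\) are \(\Theta(K^{4/3}n^{2/3})\) and the price of \(\Gab\) is
\(\Theta(Kn^{1/2})\), with absolute implied constants.
\end{theorem}

Appendices~\ref{app:chains} and~\ref{app:main} give the proofs. The exponent
\(91\) reflects crude estimates for the auxiliary chains and has not been
optimized.

\subsection{Many clusters}

When \(K\) and \(d\) may grow with \(n\), the bound \(50n\) is attained up to
a constant. The example is a path that runs back and forth along about
\(\sqrt n\) nearby parallel segments. A good unrestricted partition cuts across
the bundle, whereas a connected partition leaves most segments whole
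(Appendix~\ref{app:snake}).

\begin{theorem}[Worst case over all cluster counts]
\label{thm:snake}
There are absolute constants \(c,C,n_0>0\) such that
\(\rho_{\MST}(n,K,d)\ge cn\) whenever \(n\ge n_0\), \(\sqrt n\le K\le n/2\)
and \(d\ge C\log n\). Hence \(\sup_{K,d}\rho_{\MST}(n,K,d)=\Theta(n)\).
\end{theorem}

\section{Delaunay scaffolds beyond two clusters}
\label{sec:delaunay}

For planar data in general position, \citet[Theorem~3]{raykov2026} prove that
the Delaunay graph retains a two-cluster optimum. With three clusters, two of
them can cut the third apart. Consider
\begin{equation}
u,v=(\pm20,0),\qquad y,z=(0,\pm19),\qquad y',z'=(0,\pm39).
\label{eq:six}
\end{equation}
The unique optimum is \(\{u,v\},\{y,y'\},\{z,z'\}\), but \(y\) and \(z\)
exclude the Delaunay edge \(uv\). The loss from such obstructions cannot grow
with \(n\).

\begin{theorem}[The Delaunay scaffold is inexact but has bounded price]
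\label{thm:delaunay}
\leavevmode
\begin{enumerate}
\item[\rm(i)] For every \(K\ge3\), there are \(K+3\) planar observations in
general position with \(\OPT(\Del,K)>1.02\,\OPTu(K)\).
\item[\rm(ii)] For all \(d\ge1\) and \(1\le K<n\),
\(\rho_{\Del}(n,K,d)\le\min\{128K^2,\ 288\,d(d+1)^4\}\).
\end{enumerate}
\end{theorem}

For planar data in general position, the better constant \(8\) follows from
\eqref{eq:S}, \eqref{eq:forest} and the theorem of \citet{xia2013} that the
Delaunay triangulation has stretch less than \(1.998\). Part (ii) needs no
stretch bound. It uses only the fact that the observations in a ball around a
centre induce a connected subgraph (Appendix~\ref{app:delaunay}).

\section{Discussion}
\label{sec:discussion}

For fixed \(K\ge2\) and \(d\ge2\), the scaffolds of \citet{raykov2026} fall
into three classes. The MST, the RNG and the augmentations by at most \(n/5\)
neighbours have price of order \(n^{2/3}\), the Gabriel graph has price of
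order \(n^{1/2}\), and the Delaunay graph has bounded price. Gabriel and
Delaunay, which have the same coverage in their small fixed-\(K\) experiments,
are thus polynomially far apart in the worst case, already for two planar
clusters. The lower bounds concern the exact restricted minimum, so they apply
to every algorithm that returns connected blocks.

Sparsity alone does not force a large price. There are hierarchical
clusterings whose SSE is within a constant factor of optimal at every level
\citep{plaxton2006,lin2010}. Listing the leaves of such a hierarchy in order
gives a path on which all its clusters are intervals, and hence a tree scaffold
with bounded price for every \(K\). The losses found here come from choosing
edges by local proximity, which lets a thin chain of observations decide how
large groups are connected. Our examples are correspondingly very
inhomogeneous, and do not conflict with coverage under fixed density bounds.

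Several quantities remain undetermined. We do not know the order of the MST
price when \(K\) lies between the ranges of Theorems~\ref{thm:main}
and~\ref{thm:snake}, or its maximum over \(K\) in a fixed dimension.
Theorem~\ref{thm:qnn} does not give the dependence on \(K\) for \(H_q\). For
Delaunay scaffolds, the planar constant is known only to lie between \(1.02\)
and \(8\), and we do not know whether one constant suffices for all \(K\) and
\(d\).

\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:forests}}

Let \(T\) be an MST. Every edge of the \(T\)-path from \(x\) to a nearest
centre has length at most \(r(x)\), since a longer edge could be exchanged for
the direct one. Start with the centres attached, and repeatedly add a shortest
edge of \(T\) joining an attached observation to an unattached one. As long as
\(x\) is unattached, the path just described contains an eligible edge. All
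edges added up to and including the attachment of \(x\) therefore have length
at most \(r(x)\). The forest path from \(x\) to its root consists of such edges.

For the Gabriel graph, take a path from \(x\) to a nearest centre that
minimizes the sum of squared edge lengths in the complete graph. This sum is at
most \(r(x)^2\). If an edge \(yy'\) of the path were Gabriel-blocked by \(z\),
then \(\|y-z\|^2+\|z-y'\|^2<\|y-y'\|^2\), and inserting \(z\) and removing any
loop would give a better path. The path therefore lies in \(\Gab\). A
shortest-path forest from the centres in \(\Gab\), with squared lengths as
weights, has the stated property.

\subsection{Proof of Lemma~\ref{lem:detour}}

Let \(I\) be the covered set, and let \(\varphi(t)\) be the distance from a
point \(t\) of the line to the nearest projection of one of the \(k\) centres.
The set \(\{\varphi\le s\}\) has measure at most \(2ks\), so
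\[
\int_I\varphi^\gamma
\ge\int_0^{D/(2k)}\gamma s^{\gamma-1}(D-2ks)\,ds
=\frac{D^{1+\gamma}}{(1+\gamma)(2k)^\gamma}.
\]
The projection of the parent edge of \(y\) has length at most \(\lambda(y)\),
and on it \(\varphi\le r(y)+\lambda(y)\le2r(y)\). Hence
\(\int_I\varphi^\gamma\le2^\gamma\sum_{y\in Y}\lambda(y)r(y)^\gamma\), which
proves \eqref{eq:detour}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Use the forests of Lemma~\ref{lem:forests}. For a non-root \(x\), let \(Y\)
consist of the non-root vertices on its path to the root. The projection of
this path onto the line through its endpoints covers length at least \(D(x)\).

In the MST forest, \(\lambda(y)\le r(x)\) for \(y\in Y\).
Lemma~\ref{lem:detour} with \(\gamma=2\) and \(k=K\) gives
\(D(x)^3\le48K^2r(x)S\). By H\"older's inequality,
\[
\sum_xD(x)^2\le(48K^2S)^{2/3}\sum_xr(x)^{2/3}\le(48K^2n)^{2/3}S.
\]
In the Gabriel forest, the Cauchy--Schwarz inequality gives
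\(\sum_{y\in Y}\lambda(y)r(y)\le r(x)\sqrt S\). Taking \(\gamma=1\) yields
\(D(x)^2\le8Kr(x)\sqrt S\), and so \(\sum_xD(x)^2\le8K\sqrt n\,S\). Together
with \eqref{eq:S}, \eqref{eq:forest} and \(2\cdot48^{2/3}<27\), these
inequalities prove the two bounds involving \(K\).

For the bound \(50n\), call the \(K-1\) edges of \(T\) outside its rooted
forest \emph{links}, and delete the links longer than \(\sqrt S\). Let \(T'\)
be a remaining component. It contains some number \(k\ge1\) of centres and
\(k-1\) links. For \(y\in T'\), the \(T\)-path to a nearest centre has edges of
length at most \(r(y)\le\sqrt S\), so that centre also lies in \(T'\).

Give each link of \(T'\) weight one, and the forest edge from \(y\) to its
parent weight \(kr(y)^2/S\). The total weight is at most \(2k-1\). Hang \(T'\)
from an arbitrary top vertex, and process the other vertices from the leaves
upwards. At \(v\), cut the edge above \(v\) if its weight, added to the largest
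weight of an uncut downward path from \(v\), is at least two. Each cut edge and
the piece immediately below it have total weight at least two. These edge sets
are disjoint, so there are at most \(k-1\) cuts and at most \(k\) pieces.
Within a piece, every vertex is joined to the top vertex of the piece by a path
of weight less than two.

Such a path has at most one link, and its forest edges satisfy
\(\sum r(y)^2<2S/k\). Suppose its endpoints are at distance \(D>\sqrt S\). The
projections of its forest edges onto the line through these endpoints cover
measure at least \(D-\sqrt S\). Lemma~\ref{lem:detour} with \(\gamma=1\) gives
\[
(D-\sqrt S)^2\le8k\sum\lambda(y)r(y)\le8k\sum r(y)^2<16S.
\]
Every observation is therefore within \(5\sqrt S\) of the top of its piece.
Over all components there are at most \(K\) pieces, and further cuts produce
exactly \(K\) without increasing the loss. Thus
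\(\OPT(T,K)\le25nS\le50n\,\OPTu(K)\).

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:padding}}
\label{app:padding}

Choose \(z\) so that \(\operatorname{dist}(z,X)\) exceeds both the diameter of
\(X\) and \(\sqrt{2\,\SSE(X)}\). Adding \(z\) creates no RNG, Gabriel or
Delaunay edge within \(X\), since blockers remain and Voronoi cells shrink. It
leaves the first \(q\) neighbours of every old observation unchanged, and every
new MST is an old MST with \(z\) attached as a leaf. A connected
\((K+1)\)-partition with block \(\{z\}\) therefore restricts to a connected
\(K\)-partition of \(X\). Any other partition has loss at least
\(\operatorname{dist}(z,X)^2/2>\SSE(X)\ge\OPT(G(X),K)\). Hence the restricted
minimum does not decrease. The unrestricted minimum does not increase, because
\(\{z\}\) may be used as a block.

\subsection{Proof of Theorem~\ref{thm:qnn}}
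\label{app:circle}

Put \(N=\lceil n^{1/3}\rceil\), \(h=2\pi/(2N+1)\) and
\(w=\lfloor n/5\rfloor+1\). The upper arc consists of the sites of the unit
circle at angles \(h,2h,\ldots,Nh\), and the lower arc is its mirror image in
the horizontal axis. Place a clump of size \(w\), lying on the circle, at each
of the four arc endpoints. For large \(n\) there are at most \(0.9n\)
observations.

A shortest circular route from an upper site to a lower site passes through an
endpoint of the upper arc. That endpoint is strictly closer to the upper site
than the lower site is. With small clumps, each upper observation therefore has
at least \(w-1\ge q\) other upper observations strictly closer than every lower
observation. By symmetry, \(Q_q\) has no edge between the arcs.

A chord between observations that are not consecutive on the circle is longer
than each consecutive chord along its minor arc, so it belongs to no MST. Among
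consecutive chords, the one crossing angle zero is the unique longest, so it
also belongs to no MST. Thus \(H_q\) has exactly one edge between the arcs,
crossing angle \(\pi\).

In a connected two-block partition, at most one block contains this edge. Some
block therefore lies within one arc, and the other block contains the whole
opposite arc. The two clumps of that arc are at distance at least one. Match
their observations in \(w\) pairs. Each pair contributes at least \(1/2\) to
the loss, wherever the block mean lies, so \(\OPT(H_q,2)\ge n/10\). Assignment
to the nearer of \((\pm1,0)\) gives
\[
\OPTu(2)\le4w(2h)^2+4N=O(n^{1/3}).
\]
This proves the case \(K=2\). Applying Lemma~\ref{lem:padding} a further
\(K-2\le n/10\) times completes the proof.

\subsection{Proof of Lemma~\ref{lem:chains}}
\label{app:chains}

Write \(v_k=(\xi_k,\zeta_k)\). In both cases \(\xi_k\le N\) and
\(\zeta_k>1\). The inner products \(u_j\cdot a^+\) for \(j\ge1\),
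\(a^-\cdot v_k\), and \(a^-\cdot a^+\) are negative, so \(u_0\) Gabriel-blocks
these pairs. It remains to consider \(u_jv_k\) with \(j,k\ge1\).

In case (G), if \(j\ge k\), then \(u_{j-1}\) is a blocker because
\[
(u_j-u_{j-1})\cdot(v_k-u_{j-1})=k-j-1<0.
\]
If \(j<k\), then \(k\ge2\), and \(v_{k-1}\) is a blocker because
\[
(v_k-v_{k-1})\cdot(u_j-v_{k-1})
=j-k+3-\frac{9\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}
\le2-\frac9{1+\sqrt2}<0.
\]

In case (R), if \(j\ge k\), then \(\xi_k<j-1/2\), so \(v_k\) is strictly
closer to \(u_{j-1}\) than to \(u_j\). Also
\(\|u_j-u_{j-1}\|=1<\zeta_k\le\|u_j-v_k\|\), and \(u_{j-1}\) is a blocker.
If \(j<k\), then \(\xi_k-j\ge1/2-1/(3N)\), and
\begin{gather*}
\|u_j-v_k\|^2-\|u_j-v_{k-1}\|^2=2(\xi_k-j)-1+\frac1N\ge\frac1{3N}>0,\\
\|v_k-v_{k-1}\|^2\le1+\frac1{4N^2}<\zeta_k^2\le\|u_j-v_k\|^2.
\end{gather*}
Hence \(v_{k-1}\) is a blocker. Finally, \(\|v_k-u_k\|^2\) equals
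\(4+9k\le16N\) in case (G), and is at most \(4/9+2<4\) in case (R).

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Lemma~\ref{lem:padding}, after adjusting the constants, we may assume that
\(K=2m\) and \(n\ge Cm^{91}\), with \(C\) a large absolute constant. Put
\[
\tau=\frac1{5m^4},\qquad
\delta=\frac{\tau^2}{20m^2},\qquad
N_0=\Bigl(\frac{12m^2}{\delta}\Bigr)^2=6000^2m^{24}.
\]
Let \(N=\lceil(m^2n)^{1/3}\rceil\) for the RNG bound and
\(N=\lceil(m^2n)^{1/2}\rceil\) for the Gabriel bound. In either case, for large
\(C\),
\begin{equation}
N\ge\max\{N_0,m^{31}\},\qquad 5N+5mN_0\le0.3n.
\label{eq:sizes}
\end{equation}

\paragraph{Construction.}
For \(1\le i\le m\), define
\[
e_i=\bigl(\cos(i/m^2),\sin(i/m^2)\bigr),\qquad
t_i=1+\frac{2i-1}m,\qquad R_i=3+(i-1)m.
\]
Then \(1<t_i<3\), \(R_i\le3m^2\), \(1\le R_1-t_1<2\), and \(R_i-t_i\ge m\)
for \(i\ge2\). Set \(N_1=N\) and \(N_i=N_0\) for \(i\ge2\), and put
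\(\varepsilon_i=(R_i-t_i)/N_i\) and
\(J_i=\lfloor(R_i-1)/\varepsilon_i\rfloor\), so that \(N_i\le J_i\le3N_i\).

\emph{Arm \(i\)} is a similar copy of the configuration in
Lemma~\ref{lem:chains}, with parameters \(N_i,J_i\), placed so that \(u_j\)
maps to \((R_i-j\varepsilon_i)e_i\). All arms have type (G), except that arm 1
has type (R) for the RNG bound. Arm \(i\) has at most \(5N_i\) sites. Write
\(a_i,a_i^\pm,b_i\) for the images of \(u_0,a^\pm,v_{N_i}\), and
\(p=t_1e_1\) for the image of \(u_N\) in arm 1.

Give every site an \emph{anchor} on the ray of its arm: the anchor of \(v_k\)
is \(u_k\), that of \(a^\pm\) is \(u_0\), and each \(u_j\) is its own anchor.
Since \(4\sqrt{N_i}\,\varepsilon_i\le12m^2/\sqrt{N_i}\le\delta\), each site is
within \(\delta\) of its anchor when \(\eta\) is small. Also
\(\varepsilon_i\le\delta\), so every point \(se_i\) with \(1\le s\le R_i\) is
within \(\delta\) of a site.

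Place clumps of size \(\lfloor n/10\rfloor\) at \(p,b_1,a_1^-,a_1^+\), and
clumps of size \(\lfloor n/(10m)\rfloor\) at \(b_i,a_i^-,a_i^+\) for
\(i\ge2\). Every other site, including each \(a_i\), carries one observation.
The clumps contain at most \(0.7n\) observations, so \eqref{eq:sizes} gives
\(|X|\le n\). Let \(H\) be the RNG or the Gabriel graph of \(X\), as
appropriate. Let \(B_i\) consist of the observations at the sites
\(a^+,v_1,\ldots,v_{N_i}\) of arm \(i\).

\paragraph{Separation.}
We claim that
\begin{equation}
\text{every edge of \(H\) from \(B_i\) to \(X\setminus B_i\) ends at \(a_i\).}
\label{eq:cut}
\end{equation}
It suffices to block the relevant pairs of sites. Blocking is a strict
inequality and all sites belong to \(X\), so it persists for sufficiently small
clumps. Lemma~\ref{lem:chains} handles pairs within an arm.

Now let \(x,y\) be sites in different arms, at least one of which belongs to
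\(\bigcup_iB_i\). Name them so that their anchors are \(\bar x=se_i\) and
\(\bar y=s'e_j\), with \(s\ge s'\). Anchors of sites in \(\bigcup_iB_i\) have
norm at least \(t_1\), so \(s\ge1+1/m\). The point \(\bar z=(s-\tau)e_i\) is
thus within \(\delta\) of a site \(z\). The angle \(\theta\) between \(e_i\)
and \(e_j\) lies in \([m^{-2},1]\), whence
\(1-\cos\theta\ge2\theta^2/5\ge2\tau\). Therefore
\[
(\bar x-\bar z)\cdot(\bar y-\bar z)
=\tau(s'\cos\theta-s+\tau)
\le\tau\{\tau-s(1-\cos\theta)\}\le-\tau^2.
\]
The two vectors on the left have lengths at most \(1\) and \(6m^2\). Replacing
\(\bar x,\bar y,\bar z\) by \(x,y,z\) moves each vector by at most \(2\delta\).
The inner product changes by at most
\(2\delta(1+6m^2)+4\delta^2\le18m^2\delta<\tau^2\). Hence \(z\) Gabriel-blocks
\(xy\), proving \eqref{eq:cut}.

\paragraph{Restricted loss.}
Suppose that a connected \(2m\)-partition has loss less than \(n/160\). In each
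clump, choose as \emph{representative} an observation whose distance to the
mean of its own block is smallest. If two clumps have size at least \(w\), and
their representatives \(x,x'\) lie in a block with mean \(\mu\), then the loss
is at least
\begin{equation}
w\|x-\mu\|^2+w\|x'-\mu\|^2\ge\tfrac12w\|x-x'\|^2.
\label{eq:conflict}
\end{equation}
This holds even if the clumps are divided among several blocks.

Consider the pairs of clumps drawn from \(p,a_1^-,\ldots,a_m^-\), together
with the pairs \((b_i,a_i^+)\). For \((p,a_1^-)\) and \((b_1,a_1^+)\), both
sizes are at least \(n/20\) and the distance is at least \(1/2\). For every
other listed pair, both sizes are at least \(n/(20m)\) and the distance is at
least \(m/2\). In each case \eqref{eq:conflict} is at least \(n/160\), so the
two representatives lie in different blocks.

The representatives at \(p,a_1^-,\ldots,a_m^-\) therefore occupy \(m+1\)
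blocks, none of which is contained in \(\bigcup_iB_i\). For each \(i\), the
representatives at \(b_i\) and \(a_i^+\) occupy two blocks that meet \(B_i\).
One of these avoids the single observation \(a_i\), and by \eqref{eq:cut} it
is contained in \(B_i\). This gives \(m\) further blocks, and \(2m+1\) in
total, a contradiction. Hence
\begin{equation}
\OPT(H,2m)\ge n/160.
\label{eq:restricted}
\end{equation}

\paragraph{Unrestricted loss.}
Assign each observation to the nearest of the \(2m\) points
\(p,b_2,\ldots,b_m,a_1,\ldots,a_m\). By taking \(\eta\) and then the clump
radii small, the total contribution of the clumps is at most
\(1+n\|b_1-p\|^2\). Since \(\varepsilon_1\le2/N\), Lemma~\ref{lem:chains}
bounds \(\|b_1-p\|^2\) by \(16/N^2\) for type (R) and by \(64/N\) for type
(G). The choice of \(N\) gives \(n\|b_1-p\|^2\le64N/m^2\) in both cases.

A site of arm 1 has anchor \(se_1\) with \(1\le s\le3\), and
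\(|s-t_i|\le1/m\) for some \(i\). Moreover \(\|t_ie_1-t_ie_i\|\le3/m\), and
\(t_ie_i\) is within \(\delta\) of one of the chosen points. The site is
therefore within \(4/m+2\delta\le5/m\) of a chosen point, and the single
observations of arm 1 contribute at most \(125N/m^2\). Each single observation
of an arm \(i\ge2\) is within \(4m^2\) of \(a_i\). These observations
contribute at most \(80m^5N_0=O(m^{29})\), which is \(O(N/m^2)\) by
\eqref{eq:sizes}.

Thus \(\OPTu(2m)=O(N/m^2)\). With \eqref{eq:restricted}, the ratio is at
least a constant times \(m^2n/N\). This has order \((m^2n)^{2/3}\) for the RNG
and \((m^2n)^{1/2}\) for the Gabriel graph. The final assertion follows from
\(\MST\subseteq\RNG\) and Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem~\ref{thm:snake}}
\label{app:snake}

Let \(L=\lfloor\sqrt{n/6}\rfloor\ge2\). Choose unit vectors
\(f_1,\ldots,f_{2L}\) with \(|f_i\cdot f_l|\le1/100\) for \(i\ne l\).
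Normalized random sign vectors in dimension \(O(\log n)\) have this property
with positive probability, by Hoeffding's inequality and a union bound.
\emph{Segment \(i\)} consists of the points \((j,2f_i)\), \(1\le j\le L\). For
\(1\le i<2L\), add a connector \((j_i,f_i+f_{i+1})\), where \(j_i=L\) for odd
\(i\) and \(j_i=1\) for even \(i\). There are at most \(3L^2\le n/2\)
observations.

Let \(P\) be the spanning path that traverses the segments in alternating
directions, passing through the connectors. If the \(f_i\) were orthonormal,
the edges of \(P\) would have squared length at most \(2\), and every other
pair would have squared distance at least \(3\). In the difference of two
observations, the coefficients of the \(f_i\) have absolute sum at most \(4\).
The actual squared distances therefore differ from these values by at most
\(16/100\), and \(P\) is the unique MST.

Cutting \(L-1\) edges of \(P\) leaves at least \(L\) segments whole. Each
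contributes at least \(L(L^2-1)/12\) to the loss, wherever its block mean
lies. Every observation is within distance \(2\) of one of the \(L\) points
\((j,0)\), so \(\OPTu(L)\le12L^2\). Hence
\[
\frac{\OPT(P,L)}{\OPTu(L)}\ge\frac{L^2-1}{144}.
\]
Apply Lemma~\ref{lem:padding} a further \(K-L\le n/2\) times. The matching
upper bound is in Theorem~\ref{thm:upper}.

\section{Delaunay proofs}
\label{app:delaunay}

\subsection{Proof of Theorem~\ref{thm:delaunay}(i)}

The configuration \eqref{eq:six} is symmetric in both coordinate axes. Up to
these symmetries, its squared distances and, by \eqref{eq:sse}, its
three-point losses are as follows.
\begin{center}
\small
\begin{tabular}{lcccccccc}
\toprule
Pair & \(yy'\) & \(uy\) & \(yz\) & \(uv\) & \(uy'\) & \(yz'\) & \(y'z'\) &\\
Squared distance & 400 & 761 & 1444 & 1600 & 1921 & 3364 & 6084 &\\
\midrule
Triple & \(uyz\) & \(uyy'\) & \(uvy\) & \(yy'z\) & \(uvy'\) & \(uyz'\) &
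\(yy'z'\) & \(uy'z'\)\\
\(3\,\SSE\) & 2966 & 3082 & 3122 & 5208 & 5442 & 6046 & 9848 & 9926\\
\bottomrule
\end{tabular}
\end{center}
The partition \(\{u,v\},\{y,y'\},\{z,z'\}\) has loss \(1200\). We show that
every other three-block partition has loss at least \(3682/3\). Note that every
two-point block costs at least \(200\).

For block sizes \((2,2,2)\), any other partition separates \(y'\) from \(y\)
or \(z'\) from \(z\), and costs at least \(1921/2+400\). For sizes
\((3,2,1)\), a triple of type \(uyz\) leaves a pair costing at least
\(1921/2\), for a total above \(1900\). Any other triple gives a total of at
least \(3082/3+200=3682/3\). For sizes \((4,1,1)\), the block
\(\{u,v,y,z\}\) costs \(1522\). Any other four-point block contains \(y'\),
up to symmetry, and hence three triples through \(y'\). Only two triples
through \(y'\), namely \(uyy'\) and \(vyy'\), cost less than \(1736\), so the
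block costs at least \(1736\).

The points \(y\) and \(z\) lie strictly inside the disc with diameter \(uv\),
on opposite sides of that diameter. Every circle through \(u\) and \(v\)
therefore encloses one of them, and \(uv\) is not a Delaunay edge. The ratio is
thus at least \(3682/3600>1.02\). Both the missing edge and the inequality
with \(1.02\) persist under a small planar perturbation into general position.
For \(K>3\), apply Lemma~\ref{lem:padding} with distant points that preserve
general position.

\subsection{Proof of Theorem~\ref{thm:delaunay}(ii)}

We use the centres and the notation of Section~\ref{sec:upper}. If \(c\) is a
centre and \(x\ne c\), then \(c\) lies outside the Voronoi cell of \(x\) and
violates one of its facet inequalities. Hence \(x\) has a Delaunay neighbour
strictly closer to \(c\). This is the usual greedy-routing property
\citep{bose2004}. It follows that every observation in a closed ball
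\(B(c,s)\) is joined to \(c\) by a Delaunay path within that ball.

Suppose that for each integer \(j\) the centres can be divided into at most
\(\kappa\) classes, and each class into groups, with two properties. First, the
union \(U\) of the balls \(B(c,2^j)\) over a group has diameter at most
\(\Delta2^j\). Second, these unions are disjoint for different groups in the
same class.

Grow a rooted forest from the centres in stages. Take the levels \(j\) in
increasing order, starting with \(2^j\) below every positive \(r(x)\), and use
one stage for each class at each level. During a stage, attach all unattached
observations of each union \(U\), one at a time, through Delaunay edges with
both endpoints in \(U\). This is possible by the preceding paragraph. Since the
unions in a stage are disjoint, each newly attached observation has the same
root as an observation of its own union that was attached before the stage.
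The largest distance from an attached observation to its root therefore grows
by at most \(\Delta2^j\) per stage. After level \(j\), it is at most
\(\kappa\Delta2^{j+1}\). A non-root \(x\) is attached by the end of the level
with \(r(x)\le2^j<2r(x)\), so \(D(x)\le4\kappa\Delta\,r(x)\). By \eqref{eq:S}
and \eqref{eq:forest},
\[
\OPT(\Del,K)\le32\kappa^2\Delta^2\,\OPTu(K).
\]

Giving each centre its own class yields \(\kappa=K\) and \(\Delta=2\), and the
bound \(128K^2\). For the other bound we use shifted grids, as in
\citet{chan1998}. Take \(d+1\) cubic grids of side \(3(d+1)2^j\), the \(i\)th
shifted by \(3i\,2^j(1,\ldots,1)\) for \(0\le i\le d\). In each coordinate
direction, walls of different grids are at least \(3\cdot2^j\) apart, so a ball
of radius \(2^j\) meets the walls of at most one grid. The ball therefore lies
in the interior of a cube of some grid. Choose such a grid as the class of its
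centre, and the cube as its group. This gives \(\kappa=d+1\) and
\(\Delta=3(d+1)\sqrt d\), and hence the bound \(288\,d(d+1)^4\).

\end{document}
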